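# On gradient-related directions from a modified Bunch and Kaufman decomposition: a short proof by determinants

Claude

*Autonomous unpublished manuscript*

**Abstract** Caliciotti, Fasano, Potra and Roma obtain a search direction for Truncated Newton methods by reversing the ascent terms in the SYMMBK solution of Newton's equation. Their main result states that this direction is gradient-related when the objective function is twice continuously differentiable and the iterates lie in a compact set. We give a short proof that needs no estimate of the triangular factor or of its inverse. The determinants of the pivots bound the inner iterates, and reversing signs does not change the length of a pivoting step. Sufficient descent holds whenever the direction is defined. Uniform boundedness holds if and only if the unmodified SYMMBK solutions are uniformly bounded. This is automatic when a final 1×1 pivot obeys the lower bound that the original proof uses for all 1×1 pivots. An example shows that this proviso cannot be omitted.

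**Keywords** Large scale optimization · Truncated Newton method · Bunch and Kaufman decomposition · Gradient-related directions

## 1 Introduction

We are concerned with the problem of minimizing a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ by an iteration

$$x_{h+1}=x_h+\alpha_hp_h,\qquad \alpha_h>0,\quad h\ge1. \tag{1.1}$$

A Truncated Newton method builds $p_h$ by applying a Krylov subspace solver to Newton's equation

$$\nabla^2f(x_h)\,d=-\nabla f(x_h). \tag{1.2}$$

The convergence theory of Armijo-type linesearches asks for the following property.

**Definition 1.1** The directions $p_h$ are *gradient-related* if there are positive constants $M,\sigma_1,\sigma_2$ such that, for all sufficiently large $h$,

$$\|p_h\|\le M, \tag{1.3}$$

$$\nabla f(x_h)^Tp_h\le-\sigma_1\|\nabla f(x_h)\|^{\sigma_2}. \tag{1.4}$$

With an indefinite Hessian, even the exact solution of (1.2) can violate (1.4). One remedy modifies the Lanczos tridiagonal matrix so that it becomes positive definite [1, 10]. Another, due to Grippo, Lampariello and Lucidi [8], reverses the Conjugate Gradient steps of negative curvature.

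Caliciotti, Fasano, Potra and Roma [5] carried the second idea over to Chandra's SYMMBK algorithm [6], which combines the Lanczos process with the Bunch and Kaufman decomposition [4]. Their main result [5, Proposition 3.2], prepared by [5, Proposition 3.1], states that the resulting direction is gradient-related. SYMMBK has since been used to compute negative curvature directions [7], but we know of no other proof of that result.

The proof in [5] bounds the entries of the triangular factor through a case analysis. It then estimates the inverses of both factors, the conjugate directions and their coefficients. We replace all these estimates with two observations.

- The determinant of the tridiagonal matrix is the product of the determinants of the pivots. The pivoting test therefore bounds the inner iterates directly.
- The two terms produced by a 2×2 pivot are orthogonal. Reversing either one leaves the length of the step unchanged.

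One point of the statement needs care. The proof in [5] uses a lower bound for every 1×1 pivot, but the pivoting test need not enforce it for the last one. We prove (1.4) without this bound, and (1.3) with it. We also show that, in all cases, (1.3) is equivalent to the uniform boundedness of the unmodified SYMMBK solutions. Nonsingularity of each Hessian $\nabla^2f(x_h)$ alone does not imply (1.3), as Example 4.1 shows.

Several ingredients are known. The determinant estimate for a 2×2 pivot belongs to the analysis of Bunch's pivoting strategy [3, 9], and a version of it appears in [5]. The description (2.4) of the inner iterates is standard for SYMMBK and for composite step methods [2, 6]. Our argument for (1.4) is a shortened form of the one in [5]. The contribution lies in the proof of boundedness.

Section 2 describes the algorithm, and Sect. 3 contains the proof. Section 4 gives two examples, and Sect. 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean vector norm or the induced matrix norm, $e_i$ is the $i$th coordinate vector, and arithmetic is exact.

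## 2 Preliminaries

This section fixes the setting of [5] and records the algebraic identities that we need.

### 2.1 The outer iteration

**Assumption 2.1** The function $f$ belongs to $C^2(\mathbb R^n)$, and all the iterates $x_h$ lie in a compact set $\Omega$.

We can then fix $L,G\ge1$ with $\|\nabla^2f\|\le L$ and $\|\nabla f\|\le G$ on $\Omega$. At a given outer iteration we write

$$A=\nabla^2f(x_h),\qquad b=-\nabla f(x_h)\ne0.$$

In [5] the matrix $A$ is nonsingular; here $A\neq0$ suffices. The parameters $\varepsilon\in(0,1)$, $\omega\in(0,1]$ and $\phi>0$ used below do not depend on $h$.

### 2.2 The Lanczos process

Starting from $q_0=0$, $\gamma_1=0$ and $q_1=b/\|b\|$, the process computes

$$\delta_i=q_i^TAq_i,\qquad u_{i+1}=Aq_i-\delta_iq_i-\gamma_iq_{i-1},\qquad \gamma_{i+1}=\|u_{i+1}\|.$$

It stops if $\gamma_{i+1}<\varepsilon$, and otherwise sets $q_{i+1}=u_{i+1}/\gamma_{i+1}$. It may also be truncated earlier, by any rule.

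Let $q_1,\dots,q_k$ be the vectors used, where $k$ may depend on $h$. They are orthonormal, so $k\le n$. For $j\le k$ put $Q_j=(q_1\ \cdots\ q_j)$. The matrix $T_j=Q_j^TAQ_j$ is tridiagonal, with diagonal $\delta_1,\dots,\delta_j$ and off-diagonal $\gamma_2,\dots,\gamma_j$. In particular,

$$|\delta_j|\le\|T_j\|\le\|A\|\le L,\qquad \gamma_2,\dots,\gamma_k\ge\varepsilon. \tag{2.1}$$

### 2.3 The modified Bunch and Kaufman decomposition

Block elimination without interchanges gives $T_k=S_kB_kS_k^T$, where $S_k$ is unit lower triangular and $B_k$ is block diagonal. The blocks of $B_k$ are the *pivots*.

Since $T_k$ is tridiagonal, eliminating a pivot that ends at index $i-1$ creates multipliers only in row $i$ of $S_k$. In the remaining matrix it changes only the entry $(i,i)$. We call the new entry $a_i$, with $a_1=\delta_1$.

Let $\kappa=(\sqrt5-1)/2$, so that $1-\kappa=\kappa^2$, and let $\eta=\kappa/\|A\|$. The rule of [5] selects the pivot starting at an index $i<k$ as follows:

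- **(j)** if $|a_i|>\omega\eta\gamma_{i+1}^2$, the pivot is $a_i$;
- **(jj)** if $|a_i|\le\omega\eta\gamma_{i+1}^2$, the pivot is $\begin{pmatrix}a_i&\gamma_{i+1}\\ \gamma_{i+1}&\delta_{i+1}\end{pmatrix}$.

Both choices are nonsingular (for the second, see (3.2)). If only the index $k$ remains, the last pivot is $a_k$. We take it to be nonzero, since otherwise $T_k$ is singular and the direction is not defined.

We call a pivot *small* if it is 1×1 and its modulus is less than $\omega\eta\varepsilon^2$. By (j) and (2.1), **only the last pivot can be small**. The last pivot is not small either if it is 2×2, or if it passes test (j) with $\gamma_{k+1}\ge\varepsilon$.

### 2.4 The SYMMBK iterates

SYMMBK defines $W_k=(w_1\ \cdots\ w_k)$ and $\zeta=(\zeta_1,\dots,\zeta_k)^T$ by

$$W_kS_k^T=Q_k,\qquad S_kB_k\zeta=\|b\|e_1. \tag{2.2}$$

As $S_k$ is triangular, $w_i\in\operatorname{span}\{q_1,\dots,q_i\}$. If $i=1$, or if $i$ is the second index of a 2×2 pivot, then row $i$ of $S_k$ contains no multipliers, so $w_i=q_i$. Hence

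$$w_1=b/\|b\|,\qquad w_{i-1}^Tw_i=0\ \text{ for a 2×2 pivot on the indices } i-1,\,i. \tag{2.3}$$

Let $j_1<\dots<j_m=k$ be the indices at which the pivots end, and set $j_0=0$ and $z_0=0$. The inner iterates are $z_j=\sum_{i\le j}\zeta_iw_i$ for $j\in\{j_1,\dots,j_m\}$. The approximate solution of (1.2) is $d_k=z_k$.

For such an index $j$, let $S_j$ and $B_j$ be the leading $j\times j$ submatrices of $S_k$ and $B_k$. No pivot is split, so $T_j=S_jB_jS_j^T$, and (2.2) holds for $w_1,\dots,w_j$ and $\zeta_1,\dots,\zeta_j$ with $j$ in place of $k$. Therefore

$$z_j=\|b\|\,Q_jS_j^{-T}B_j^{-1}S_j^{-1}e_1=\|b\|\,Q_jT_j^{-1}e_1,\qquad \det T_j=\det B_j. \tag{2.4}$$

## 3 The short proof

We first bound the inner iterates and then pass to the search direction. The constants

$$\tau=\frac{\omega\kappa\varepsilon^2}{L},\qquad \mu=G\left(\frac L\tau\right)^n \tag{3.1}$$

do not depend on $h$ or $k$, and $\tau\le\kappa\varepsilon<1$.

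### 3.1 How the pivots bound the inner iterates

**Proposition 3.1** *Let Assumption 2.1 hold. Then $\|z_{j_\ell}\|\le\mu$ for every $\ell<m$. If the last pivot is not small, then also $\|d_k\|\le\mu$.*

*Proof* A 1×1 pivot that is not small has modulus at least $\omega\eta\varepsilon^2\ge\tau$. For a 2×2 pivot, (jj) and (2.1) give $|a_i\delta_{i+1}|\le\omega\eta\gamma_{i+1}^2\|A\|\le\kappa\gamma_{i+1}^2$, so that

$$|a_i\delta_{i+1}-\gamma_{i+1}^2|\ge(1-\kappa)\gamma_{i+1}^2\ge\kappa^2\varepsilon^2\ge\tau^2. \tag{3.2}$$

Let $j=j_\ell\ge1$, and suppose that none of the first $\ell$ pivots is small. Multiplying their determinants gives $|\det T_j|\ge\tau^j$. The $j$ eigenvalues of the symmetric matrix $T_j$ have modulus at most $L$, so each has modulus at least $\tau^j/L^{j-1}$. By (2.4),

$$\|z_j\|\le\|b\|\,\|T_j^{-1}\|\le G\,L^{j-1}/\tau^j\le\mu. \qquad\square$$

### 3.2 How the reversal gives a gradient-related direction

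The search direction of [5] can be written as follows.

> **Reverse-Scheme**
>
> 1. Set $\tilde\zeta_i=\zeta_i$ for all $i$. If the first pivot is 2×2, reset $\tilde\zeta_1=\operatorname{sgn}(\zeta_1)\max\{|\zeta_1|,\phi\}$, where $\operatorname{sgn}(0)=1$.
> 2. Set $s_i=-1$ if $\nabla f(x_h)^T(\tilde\zeta_iw_i)>0$, and $s_i=1$ otherwise.
> 3. Set $p_h=\sum_{i=1}^ks_i\tilde\zeta_iw_i$.

**Proposition 3.2** *Let Assumption 2.1 hold, and let $p_h$ be given by the Reverse-Scheme. Then, for every $h$,*

$$\nabla f(x_h)^Tp_h\le-\min\{1/L,\ \phi/G\}\,\|\nabla f(x_h)\|^2, \tag{3.3}$$

$$\big|\,\|p_h\|-\|d_k\|\,\big|\le\phi+2n\mu. \tag{3.4}$$

*Consequently, the directions $p_h$ are gradient-related if and only if the vectors $d_k$ are bounded independently of $h$. In particular, they are gradient-related if the last pivot is never small, and then $\|d_k\|\le\mu$ and $\|p_h\|\le\phi+(2n+1)\mu$.*

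*Proof* By the choice of the signs and (2.3),

$$b^Tp_h=\sum_{i=1}^k|\tilde\zeta_i\,b^Tw_i|\ge|\tilde\zeta_1|\,\|b\|.$$

If the first pivot is 1×1, then (2.2) gives $|\tilde\zeta_1|=\|b\|/|\delta_1|\ge\|b\|/L$. Otherwise $|\tilde\zeta_1|\ge\phi\ge\phi\|b\|/G$. This proves (3.3).

For the $\ell$th pivot put $v_\ell=\sum_{j_{\ell-1}<i\le j_\ell}s_i\zeta_iw_i$. By (2.3), this sum has one term or two orthogonal terms. Its length therefore does not depend on the signs:

$$\|v_\ell\|=\|z_{j_\ell}-z_{j_{\ell-1}}\|. \tag{3.5}$$

By Proposition 3.1, $\|v_\ell\|\le2\mu$ for $\ell<m$, and $\|v_m\|$ differs from $\|d_k\|$ by at most $\mu$. Since

$$p_h=v_m+\sum_{\ell<m}v_\ell+s_1(\tilde\zeta_1-\zeta_1)q_1,\qquad|\tilde\zeta_1-\zeta_1|\le\phi,$$

and $m\le n$, we obtain (3.4). The remaining assertions follow from (3.3), (3.4) and Proposition 3.1. $\square$

### 3.3 Comparison with the original statements

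The bounds on the individual terms in [5, Proposition 3.1] also follow. By orthogonality, each term $\zeta_iw_i$ is no longer than the step (3.5) that contains it. Thus $\|\zeta_iw_i\|\le2\mu$, except for the term of a small last pivot, which satisfies $\|\zeta_kw_k\|\le\mu+\|d_k\|$.

In [5] the parameter $\omega$ must be suitably chosen in $(0,1)$, whereas here every $\omega\in(0,1]$ is allowed. It may even vary from test to test within a fixed interval $[\omega_0,1]$, with $\omega_0>0$. The proofs are unchanged once $\omega_0$ replaces $\omega$ in (3.1) and in the definition of a small pivot.

Besides Assumption 2.1, the hypothesis of [5, Proposition 3.2] is that [5, Proposition 3.1] holds, and the latter includes the boundedness of $d_k$. This can be read in two ways.

- If the bound on $d_k$ is uniform in $h$, Proposition 3.2 above gives the whole conclusion, with no condition on the pivots.
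- If it is meant for each $h$ separately, (1.4) still holds with no further condition. To obtain uniform bounds, the proof in [5] uses $|a_i|^{-1}\le1/(\omega\eta\varepsilon^2)$ for every 1×1 pivot, which says exactly that no pivot is small. In that case Proposition 3.2 again gives the whole conclusion. If the last pivot is unrestricted, the uniform bounds can fail (Example 4.1).

Small pivots are harmless in the following common situation.

**Corollary 3.3** *Let Assumption 2.1 hold, with $\nabla^2f$ nonsingular at every point of $\Omega$. Suppose that $\|Ad_k-b\|\le\|b\|$ at every outer iteration, as happens when $d_k$ meets the usual residual-based truncation rule. Then the directions of the Reverse-Scheme are gradient-related.*

*Proof* We have $\|d_k\|\le2G\max_{x\in\Omega}\|\nabla^2f(x)^{-1}\|$, and the maximum is finite by compactness. Apply Proposition 3.2. $\square$

## 4 Two examples

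The first example shows that some control of the last pivot, or of $d_k$, is necessary.

**Example 4.1** Let $n=1$, $f(x)=x+x^3/3$, $\Omega=[0,1]$ and $x_h=1/h$. Every Hessian $f''(x_h)=2/h$ is positive. SYMMBK solves (1.2) exactly with the single pivot $2/h$, and

$$p_h=d_1=-\tfrac12\,(h+1/h).$$

The sequence has the form (1.1), with $\alpha_h=(x_h-x_{h+1})/|p_h|>0$; no steplength rule is prescribed in [5, Proposition 3.2]. Assumption 2.1 holds and every Hessian $f''(x_h)$ is nonsingular, yet $|p_h|\to\infty$.

The second example shows that exponential dependence on $n$, as in (3.1), cannot be avoided.

**Example 4.2** Let $n=2m$, $\varepsilon\le1/2$ and $b=e_1$. Let $A$ be symmetric tridiagonal, with zero diagonal and off-diagonal entries $\frac12,1,\frac12,\dots,1,\frac12$. Then $\|A\|\le3/2$, and the full Lanczos process gives $Q_n=I$ and $T_n=A$. Every pivot is 2×2 with zero diagonal, so none is small.

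The odd rows of $Ay=e_1$ read $y_2=2$ and $y_{2\ell+2}=-2y_{2\ell}$. Thus the last component of $d_n=y$ has modulus $2^m$. Among the vectors $w_i$, only $w_n$ has a nonzero last component. Hence both $\|d_n\|$ and $\|p_h\|$ are at least $2^{n/2}$.

In this example the entries $(2\ell+1,2\ell-1)$ of $S_n$ equal $2$ and the other multipliers vanish, so $\|S_n^{-1}\|\ge2^{m-1}$. The intermediate estimate [5, (3.15)], which is linear in $k$, therefore does not hold in general. Our proof needs no substitute for it.

## 5 Conclusions

The analysis of the Reverse-Scheme reduces to three facts. The first term of the direction provides sufficient descent. The product of the pivot determinants bounds the inner iterates. Sign reversal preserves the length of each pivoting step.

Under Assumption 2.1, and for every $\omega\in(0,1]$, the modified directions are therefore gradient-related exactly when the unmodified SYMMBK solutions are uniformly bounded. Only a small final 1×1 pivot can prevent this.
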